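\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0.3em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dcan}{\delta^{\mathrm{can}}}
\newcommand{\dfull}{\delta^{\mathrm{full}}}

\title[When Do Canonical Shuffle Experiments Certify Privacy?]
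{When Do Canonical Shuffle Experiments Certify Privacy?\\
Two-Message Obstructions, the Alphabet Factor, and the $1/n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A canonical shuffle experiment compares a dataset in which all $n$ users agree with one in which a
single user differs. We ask how large the population must be before privacy of these pairs forces
privacy of all neighboring datasets. With $d$ possible inputs, $dn$ users suffice by pigeonhole. We
prove that this is optimal, including the leading constant, once each user sends two messages. For
every $\eta>0$ there is $c>0$ such that, for large $n$ and $2\le d\le n^c$, some two-message channel
is $(n^{-c},e^{-n^c})$-private on all canonical pairs, yet with high probability discloses the exact
input counts of every dataset in which no input occurs more than $(1-\eta)n$ times. For unbounded
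alphabets we find a threshold at $\delta\approx1/n$. With boundedly many messages and
$\delta=o(1/n)$, a polynomial population gives full privacy with error $o(1)$, whatever the alphabet.
At $\delta$ of order $(\log n)/n$, no finite population does. Both obstructions need the second
message: for one-message channels, the canonical and full privacy profiles at the same $n$ are
equivalent up to absolute constants at bounded $\varepsilon$, with no local privacy assumption.
\end{abstract}

\maketitle

\section{Introduction}

In a shuffle protocol every user passes an input from $[d]$ through a common channel, and the analyst
sees only the histogram of all messages \cite{Bittau,Cheu,Erlingsson}. Differential privacy requires
that one user's input be hidden against every \emph{background}, that is, every assignment of inputs
to the other users.

Shvets \cite{ShvetsGrowing} studies the \emph{canonical} pair $(a,\dots,a)$ versus $(b,a,\dots,a)$
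along growing alphabets. For one-message channels he shows that this experiment is determined by the
law of the likelihood ratio between two rows, so that the alphabet size plays no direct role. His
privacy results concern these pairs only, and he leaves other backgrounds open. We treat canonical
privacy as a hypothesis and ask what it implies.

\begin{quote}
Suppose we know only that the canonical pairs of a channel are private with $n$ users. For which
population sizes $N$ must the same channel be private on all neighboring datasets?
\end{quote}

Among $dn$ users, some input is shared by $n-1$ background users, and these hide everyone else. Thus
$N=dn$ suffices. This argument looks wasteful. It discards most users, and if $n$ users of any one
kind supply enough noise, one expects the same of a mixed crowd of comparable size.

We show that this expectation is right for one message per user and wrong for two. With a second
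message, the noise of a user can be made removable unless enough other users hold the same input. The
pigeonhole bound then becomes asymptotically exact, and the alphabet size is precisely the price of
passing from canonical to full privacy.

Write $\dcan_n$ and $\dfull_n$ for the privacy profiles over canonical pairs and over all neighboring
pairs. The results fall into three groups.

\subsection*{I. The alphabet factor}

\noindent\textbf{(A) Pigeonhole is optimal} (Theorem~\ref{thm:quorum}).
There are two-message channels with $\dcan_n(n^{-c})\le e^{-n^c}$ for which
$\dfull_N(\varepsilon)\to1$ at every fixed $\varepsilon$, for all
$N<d\lfloor(1-\eta)n\rfloor$. This holds for every fixed $d\ge2$ and for $d$ up to a small power of
$n$.

\subsection*{II. Unbounded alphabets}

\noindent\textbf{(B) No population suffices at $\delta\asymp(\log n)/n$}
(Theorem~\ref{thm:nofinite}).
For fixed $n$ and every $d$, some two-message channel has
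$\dcan_n(\varepsilon)=O(\log n/(\varepsilon^2n))$ and gives essentially no privacy to any population
smaller than $d$.

\smallskip
\noindent\textbf{(C) A polynomial population suffices at $\delta\ll1/n$} (Theorem~\ref{thm:poly}).
Every $k$-message channel satisfies
\[
\dfull_N(2\varepsilon)\le(1+e^{2\varepsilon})\bigl(n\,\dcan_n(\varepsilon)+\zeta\bigr)
\qquad\text{once } N\ge(e^\varepsilon n^k/\zeta)^{O(1)} .
\]

\subsection*{III. One message}

\noindent\textbf{(D) No extra users are needed} (Theorem~\ref{thm:one}).
Every one-message channel satisfies
$\dfull_n(63\varepsilon)\le900e^{2\varepsilon}\dcan_n(\varepsilon)$ for all $n$ and $\varepsilon$.
Hence two is the least number of messages for which (A) or (B) can occur.

\paragraph{Scope and limitations.}
Alphabets are finite, adjacency is replacement of one input, and the channel stays the same when the
population changes. The channels in (A) and (B) are purpose-built, and we claim no weakness in any
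existing protocol. A logarithmic gap remains between (B) and (C). The exponent in (C) and the
constants in (D) are not optimized.

\paragraph{Comparison with prior work.}
The closest results known to us concern one-message channels and rely on information beyond the
canonical curve.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.21\textwidth}p{0.39\textwidth}p{0.29\textwidth}}
\hline
Work & Result on general backgrounds & Dependence or restriction\\
\hline
Girgis et al.\ \cite{Girgis}; Feldman et al.\ \cite{FMT} &
Reduction to a homogeneous crowd of about $ne^{-\varepsilon_0}$ users. &
Local privacy parameter $\varepsilon_0$.\\
Balle et al.\ \cite{Balle}; Su et al.\ \cite{Su} &
Blanket upper bound, optimal among decompositions; lower bounds from constant backgrounds. &
A component common to all rows.\\
Takagi and Liew \cite{TL} &
Asymptotic band between those two bounds. &
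Regular randomizer, $n\to\infty$.\\
Shvets \cite{ShvetsI,ShvetsII} &
The leading Fisher constant is largest at a canonical endpoint; in the Poisson regime a mixed
background can be worst. &
Binary input.\\
Han and Niles-Weed \cite{HNW} &
Squared total variation $O(1/n)$ between neighbors. &
A factor exponential in the $\chi^2$ capacity.\\
\hline
\end{tabular}
\end{center}

In \cite{Su,TL}, constant backgrounds are the benchmark against which upper bounds are found to be
nearly tight. In (A) and (B) every constant background of size $n-1$ is private, so for two messages
this benchmark can miss the whole privacy loss. We know of no earlier result on the population needed
for such a transfer with several messages.

\paragraph{Relation to existing techniques.}
Adding neutral groups of messages that mask everything except a linear statistic is a known device
\cite{GKMPS}, related to split-and-mix \cite{IKOS}. The sharp threshold in (A) comes from the cutoff
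of the hypercube walk \cite{Aldous,DGM}. Lemma~\ref{lem:dom} is the domination argument of
\cite{Cheu,CGKM}. The proof of Lemma~\ref{lem:cluster} telescopes entropies, in the style of
\cite{RT}, to compare the two posteriors familiar from compound decision theory \cite{HR,HNW}.
Lemma~\ref{lem:upper} uses the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\section{Model and notation}

Let $d,n\ge2$ and let $\mathcal Y$ be a finite set of symbols. We identify a symbol with its unit
vector in $\mathbb Z^{\mathcal Y}$, so a multiset is a nonnegative vector $h$ with coordinate sum
$|h|$. A \emph{$k$-message channel} assigns to each $x\in[d]$ a law $W_x$ on multisets of size $k$.
Products of laws denote convolutions, and $\langle g\rangle$ is the point mass at $g$. The dataset
$(x_1,\dots,x_N)$ releases a histogram with law $W_{x_1}\cdots W_{x_N}$.

\subsection*{Privacy profiles}
For $\varepsilon\ge0$ put $\delta_{Q\|P}(\varepsilon)=\sup_A\{Q(A)-e^\varepsilon P(A)\}$ and
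$\delta_{P,Q}=\max\{\delta_{Q\|P},\delta_{P\|Q}\}$. We use three standard facts.
\begin{enumerate}[label=(P\arabic*)]
\item These curves are jointly convex in $(P,Q)$. They do not increase under a common Markov kernel,
such as convolution with a common law.
\item $\delta_{R\|P}(\varepsilon+\varepsilon')\le
\delta_{R\|Q}(\varepsilon)+e^\varepsilon\delta_{Q\|P}(\varepsilon')$.
\item Moving each of $P,Q$ by at most $\zeta$ in total variation changes $\delta_{P,Q}(\varepsilon)$
by at most $(1+e^\varepsilon)\zeta$.
\end{enumerate}

\begin{definition}
The \emph{canonical profile} $\dcan_n(\varepsilon)$ is the maximum of $\delta_{P,Q}(\varepsilon)$
over $P=W_a^n$ and $Q=W_bW_a^{n-1}$ with $a,b\in[d]$. The \emph{full profile}
$\dfull_N(\varepsilon)$ is the maximum over all pairs of datasets of size $N$ that differ in one
input.
\end{definition}

If $k=1$ and $W_b\ll W_a$, the canonical likelihood ratio at messages $Y_1,\dots,Y_n$ is
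\begin{equation}\label{eq:LR}
L=\frac1n\sum_{i=1}^n\frac{W_b(Y_i)}{W_a(Y_i)},
\end{equation}
as one sees by averaging over the position of the differing user
\cite[Lemma~3.1]{ShvetsGrowing}.

\begin{proposition}[Pigeonhole transfer]\label{prop:pigeon}
For all inputs $a,b,z$, the two-sided curve of $W_aW_z^{n-1}$ and $W_bW_z^{n-1}$ at $2\varepsilon$ is
at most $(1+e^\varepsilon)\dcan_n(\varepsilon)$. Consequently
\[
\dfull_N(2\varepsilon)\le(1+e^\varepsilon)\,\dcan_n(\varepsilon)\qquad\text{for } N\ge dn .
\]
\end{proposition}

\begin{proof}
Apply (P2) with the intermediate law $W_z^n$. If $N\ge dn$, some input $z$ is held by $n-1$
background users, and (P1) lets us discard the rest of the background.
\end{proof}

\begin{lemma}[Domination, after \cite{Cheu,CGKM}]\label{lem:dom}
For a multiset $g$ of size $k$ let $\mu_a(g)=W_a^n\{h:h\ge g\}$. Then $\mu_a$ has total mass at most
$\binom{kn}{k}$, and $W_b(A)\le e^\varepsilon\mu_a(A)+\dcan_n(\varepsilon)$ for every input $b$ and
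every set $A$ of such multisets.
\end{lemma}

\begin{proof}
A histogram of size $kn$ contains at most $\binom{kn}{k}$ multisets of size $k$. It contains a member
of $A$ with probability at least $W_b(A)$ under $W_bW_a^{n-1}$, and at most $\mu_a(A)$ under $W_a^n$.
\end{proof}

\section{A quorum obstruction with two messages}

In the channel below, users usually report their input and occasionally send a decoy. Each decoy
travels with a tag, and an analyst who can read the tags can subtract the decoys. The tags of input
$x$ are obscured by parity noise, which essentially only holders of $x$ supply. This noise becomes
effective abruptly when their number approaches $n$.

\begin{definition}[Quorum channel]\label{def:quorum}
Fix $\eta\in(0,1/2)$. For large $n$ set
\[
\ell=\lfloor n^{1/25}\rfloor,\qquad s=\lfloor\ell^{\eta/2}\rfloor,\qquad
\tau=\tfrac14\log(\ell s),
\]
and let $2\le d\le s$. For each input $x$ take a tree with vertex set $V_x$, made of $ds^5$ paths of
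$\ell$ edges that share only an endpoint $o_x$. Call the paths \emph{legs} and their other endpoints
\emph{tips}. Label the legs of each tree by elements of $[d]$, using each label $s^5$ times. The
alphabet is $\mathcal Y=\{u_1,\dots,u_d\}\sqcup V_1\sqcup\dots\sqcup V_d$.

Input $x$ \emph{owns} the following \emph{special pairs}.
\begin{center}
\begin{tabular}{lll}
\hline
Kind & Pair & Rate\\
\hline
decoy & $u_y+t$, with $t$ the tip of a leg of $V_x$ labelled $y$ & $s^{-4}$\\
edge & $v+v'$, with $v,v'$ adjacent in $V_x$ & $\tau$\\
double & $2v$, with $v\in V_x$ & $\ell^4$\\
\hline
\end{tabular}
\end{center}
Let $G$ be the set of all special pairs. For $g\in G$ put
\[
\lambda_x(g)=\ell^{-5}+\operatorname{rate}(g)\,\one\{x\text{ owns }g\}.
\]
The sum $\Lambda=\sum_g\lambda_x(g)$ does not depend on $x$. Define
\[
W_x(g)=\lambda_x(g)/n\quad(g\in G),\qquad W_x(2u_x)=1-\Lambda/n .
\]
\end{definition}

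There are at most $s^7$ legs in all, and $s\le\ell^{1/4}$. Hence, for large $n$,
\begin{equation}\label{eq:sizes}
|\mathcal Y|\le\ell^3,\qquad |G|\le\ell^3,\qquad \ell^4\le\Lambda\le\ell^7,\qquad
\tau\le\tfrac12\log\ell .
\end{equation}

\begin{theorem}[The alphabet factor is necessary]\label{thm:quorum}
For every $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2\le d\le n^c$,
the quorum channel has the following properties.
\begin{enumerate}
\item $\dcan_n(n^{-c})\le\exp(-n^c)$.
\item There is a decoder which, on every dataset whose input counts satisfy
$\max_xn_x\le(1-\eta)n$, recovers $(n_1,\dots,n_d)$ from the released histogram with probability at
least $1-n^{-c}$.
\item $\dfull_N(\varepsilon)\ge1-(1+e^\varepsilon)n^{-c}$ for all $\varepsilon\ge0$ and
$1\le N<d\lfloor(1-\eta)n\rfloor$.
\end{enumerate}
\end{theorem}

In this section, write $P\simeq Q$ if $\delta_{P,Q}(n^{-c})\le\exp(-n^c)$ for all $n\ge n_0$, where
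$c>0$ and $n_0$ depend only on $\eta$. For random variables the symbol refers to their laws. By (P1)
and (P2), the relation is preserved by common kernels, by mixtures, and by chains of bounded length.
Events of probability $\exp(-n^{\Omega(1)})$ may be ignored. In particular, $P\simeq Q$ if the
log-likelihood ratio is at most $n^{-\Omega(1)}$ in absolute value outside a set that has such a
probability under both laws.

We need one estimate for Poisson shifts. Let $Z\sim\Poi(\mu)$ with $\mu$ large, and let
$0\le r\le\mu^{1/3}$ be an integer. Then
\begin{equation}\label{eq:shift}
\frac{\PP(Z+r=j)}{\PP(Z=j)}=\frac{j(j-1)\cdots(j-r+1)}{\mu^r}=e^{O(r\mu^{-1/3})}
\quad\text{if }|j-\mu|\le\mu^{2/3}.
\end{equation}
By the Chernoff bound, both $Z$ and $Z+r$ lie in this range except with probability
$\exp(-\Omega(\mu^{1/3}))$.

\begin{lemma}[Moving a message along a leg]\label{lem:leg}
Let $v_0,\dots,v_\ell$ be the vertices of a leg, in order. Let $E_i\sim\Poi(\tau)$ and
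$Z_i\sim\Poi(\ell^4)$ be independent, and put
\[
D=\sum_{i=1}^{\ell}E_i(v_{i-1}+v_i),\qquad Z=\sum_{i=0}^{\ell}Z_iv_i .
\]
Then $D+2Z+v_0\simeq D+2Z+v_\ell$.
\end{lemma}

\begin{proof}
Let $[h]$ denote the $0$--$1$ vector obtained by reducing $h$ modulo $2$. A fixed multiset $h$ on the
leg with $|h|\le2\ell\log\ell+1$ can be written as $[h]+2g$, with $g\ge0$ and
$|g|\le\ell\log\ell+1$. Apply \eqref{eq:shift} in each coordinate. The log-likelihood ratio of $Z+g$
to $Z$ is $O(|g|\ell^{-4/3})$ outside a set of probability $(\ell+1)\exp(-\Omega(\ell^{4/3}))$. Hence
$h+2Z\simeq[h]+2Z$.

By \eqref{eq:sizes}, $\sum_iE_i\le\ell\log\ell$ except with probability $e^{-\Omega(\ell)}$.
Conditioning on $D$ therefore gives
\begin{equation}\label{eq:parity}
D+v+2Z\simeq[D+v]+2Z\qquad(v\in\{v_0,v_\ell\}).
\end{equation}

The bits $\xi_i=E_i\bmod2$ are independent, with
$\E(-1)^{\xi_i}=\beta:=e^{-2\tau}=(\ell s)^{-1/2}$. Put
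$f(\xi)=[v_0+\sum_i\xi_i(v_{i-1}+v_i)]$. The sum of all edges of the leg is congruent to
$v_0+v_\ell$, so
\[
[D+v_0]=f(\xi),\qquad [D+v_\ell]=f(\one-\xi).
\]
The log-likelihood ratio between the laws of $\xi$ and $\one-\xi$ at a point $\sigma$ is
$\log\frac{1+\beta}{1-\beta}\sum_i(-1)^{\sigma_i}$. Under either law, Hoeffding's inequality bounds
the absolute value of the sum by $\ell\beta+s^{1/4}\sqrt\ell$, except with probability
$2e^{-\sqrt s/2}$. The log-likelihood ratio is then $O(s^{-1/4})$. Thus $\xi\simeq\one-\xi$, and so
$[D+v_0]\simeq[D+v_\ell]$. Add $2Z$ and use \eqref{eq:parity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quorum}]
\emph{Part (i): Poissonization.}
Fix $a\ne b$. Among $n'\in\{n-1,n\}$ users with input $a$, the number who send a special pair is
$\Bin(n',\Lambda/n)$. For $j\le2\Lambda$, the ratio of its mass at $j$ to that of $\Poi(\Lambda)$ is
\[
\frac{n'!}{(n'-j)!\,n^j}\Bigl(1-\frac\Lambda n\Bigr)^{n'-j}e^{\Lambda}=e^{O(\Lambda^2/n)} .
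\]
Here $\Lambda^2/n\le n^{-11/25}$, and both laws give mass $e^{-\Omega(\Lambda)}$ to $j>2\Lambda$.
Given their number, the special pairs are i.i.d.\ with law $\lambda_a/\Lambda$.

Let $\Xi=\sum_{g\in G}K_g\,g$ with independent $K_g\sim\Poi(\lambda_a(g))$. All other messages of
these users equal $u_a$. With $\pi(h)=h+(2n-|h|)u_a$ we obtain
\begin{equation}\label{eq:poisson}
W_a^n\simeq\pi(\Xi),\qquad\langle2u_b\rangle W_a^{n-1}\simeq\pi(\Xi+2u_b).
\end{equation}

\smallskip
\noindent\emph{Part (i): hiding a truthful report.}
We claim that $\Xi\simeq\Xi+2u_b$. The terms $\ell^{-5}$ in the rates contribute an independent
summand to $\Xi$, so by (P1) we may delete them for this step. The number of decoys containing $u_b$
is then $\Poi(s)$, and their tips are independent and uniform among the $s^5$ tips of $V_a$ labelled
$b$. Let $t,t'$ be two further independent tips with this law. Then
\[
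\Xi\;\simeq\;\Xi+2u_b+t+t'\;\simeq\;\Xi+2u_b+o_a+t'\;\simeq\;\Xi+2u_b+2o_a\;\simeq\;\Xi+2u_b .
\]
The first step is \eqref{eq:shift} with $\mu=s$ and $r=2$. For the second and third, condition on
$t,t'$. The edges and doubles on the relevant leg, including the doubles at $o_a$, form an independent
summand of $\Xi$ to which Lemma~\ref{lem:leg} applies. The last step is \eqref{eq:shift} with $r=1$
for the number of doubles at $o_a$. This proves the claim, and \eqref{eq:poisson} gives
\begin{equation}\label{eq:truthful}
\langle2u_b\rangle W_a^{n-1}\simeq W_a^n .
\end{equation}

\smallskip
\noindent\emph{Part (i): hiding a special pair.}
Write $W_b=(1-\rho)\langle2u_b\rangle+\rho S$, where $\rho=\Lambda/n$ and $S$ is a law on $G$. Put
$W'=(1-\rho)W_a+\rho S$. By \eqref{eq:truthful} and convexity,
$W_bW_a^{n-1}\simeq W'W_a^{n-1}$. Every special pair has $\lambda_a(g)\ge\ell^{-5}$, so
\[
0\le W'/W_a\le\ell^9+2\le2n^{9/25}.
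\]
Now give the analyst each user's pair as a single message, which by (P1) can only reduce privacy. By
\eqref{eq:LR}, the likelihood ratio is an average of $n$ values of $W'/W_a$. Under the null they are
independent with mean $1$, and under the alternative just one of them changes its law. By Hoeffding's
inequality, under both laws the average is $1+O(n^{-1/10})$ except with probability
$\exp(-\Omega(n^{2/25}))$. Hence $W'W_a^{n-1}\simeq W_a^n$, which proves (i).

\smallskip
\noindent\emph{Part (ii).}
Let $K_{x,g}$ be the number of users with input $x$ who send $g\in G$. The standard bound
$\TV(\Bin(m,p),\Poi(mp))\le mp^2$ couples these counts with independent Poisson variables of means
$(n_x/n)\lambda_x(g)$, with failure probability at most $d\Lambda^2/n\le1/\ell$. Deleting the terms
$\ell^{-5}$ costs at most a further $d|G|\ell^{-5}\le1/\ell$. We may thus work with independent
Poisson counts in which every special pair is sent only by its owner.

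Let $h$ be the released histogram. Consider a leg of $V_x$ with tip $v_0$, decoy count $\theta$, and
edge counts $E_1,\dots,E_\ell$. Doubles do not affect parities, so
\[
h(v_0)+\dots+h(v_{i-1})\equiv\theta+E_i\pmod2\qquad(1\le i\le\ell).
\]
The decoder estimates $\theta$ by the majority of these $\ell$ bits. Each $E_i$ is even with
probability $(1+\beta_x)/2$, where $\beta_x=e^{-2\tau n_x/n}$ satisfies
\[
\ell\beta_x^2\ge\ell(\ell s)^{-(1-\eta)}\ge\ell^\eta/s\ge s .
\]
The majority therefore equals $\theta\bmod2$ except with probability $e^{-s/2}$. Also
$\PP(\theta\ge2)\le s^{-8}$. By a union bound over at most $s^7$ legs, all decoy counts are recovered
exactly, except with probability $O(1/s)$.

Let $T_{xy}$ be the number of decoys on legs of $V_x$ labelled $y$. The holders of $x$ sent all
messages in $V_x$, the other halves of their decoys, and their truthful reports. Hence
\[
2n_x=\sum_{v\in V_x}h(v)+\sum_yT_{xy}+\Bigl(h(u_x)-\sum_zT_{zx}\Bigr).
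\]
The decoder knows the right side. Taking $c$ small enough proves (ii).

\smallskip
\noindent\emph{Part (iii).}
Put $q=\lfloor(1-\eta)n\rfloor$. Since $N-1\le dq-2$, there is a background with at most $q-1$
holders of each of the inputs $1$ and $2$, and at most $q$ holders of every other input. Adding a user
with input $1$ or $2$ gives two neighbors covered by (ii). Test whether the decoder returns the counts
of the first.
\end{proof}

\begin{remark}
Padding with a fixed symbol extends the theorem to every $k\ge2$. By Proposition~\ref{prop:pigeon},
the quorum channel protects a user whenever $n-1$ other users share an input. By part (ii), it
protects nobody when all input counts are at most $(1-\eta)n$.
\end{remark}

\section{Unbounded alphabets: a threshold at $\delta\approx1/n$}

If $d$ is unrestricted, the pigeonhole argument gives no bound on the population. Whether any bound
exists depends on the size of $n\delta$.

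\begin{theorem}[No alphabet-free population]\label{thm:nofinite}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and suppose
$\delta:=C\log n/(\varepsilon^2n)<1$. For every $d\ge2$ there is a two-message channel with
$\dcan_n(\varepsilon)\le\delta$ and
\[
\dfull_N(\varepsilon')\ge1-\delta\qquad\text{for all }1\le N<d\text{ and all }\varepsilon'\ge0 .
\]
\end{theorem}

\begin{proof}
Put $p=\delta/6$. Use symbols $u,v$, together with two symbols $w_x,w_x'$ for each $x<d$. An input
$x<d$ sends each of
\[
g_1=v+w_x,\qquad g_2=w_x+w_x',\qquad g_3=w_x'+u
\]
with probability $p$, and otherwise sends $g_0=2u$. Input $d$ sends $2u$ with probability $p$, and
otherwise sends $u+v$.

Suppose all inputs in a dataset are distinct. A user with input $x<d$ sent $g_1$ exactly when
$(h(w_x),h(w_x'))=(1,0)$. Subtract the number of such $x$ from $h(v)$. The result is always $0$ if no
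user holds $d$, and it is $1$ with probability $1-p$ if one user does. This proves the lower bound.

For canonical privacy, condition on the pair sent by the differing user. By convexity, at a cost of
$3p$ we may assume that this pair is $2u$ or $u+v$. If the background can send the same pair, keep
all pairs together. By \eqref{eq:LR}, the likelihood ratio is then the count of that pair divided by
its null mean.

The remaining case is the pair $u+v$ against a background $x<d$. Let $K$ and $K'$ count the pairs
$(g_0,g_1,g_2,g_3)$ sent by $n$ and by $n-1$ holders of $x$. Since $u+v=g_1-g_2+g_3$, the two
histograms are the images of $K$ and $K'+(0,1,-1,1)$ under the same linear map. The multinomial
formula gives
\[
\frac{\PP(K'+(0,1,-1,1)=j)}{\PP(K=j)}=\frac{j_1j_3}{np\,(j_2+1)} .
\]

In every case all null means are at least $np=C\log n/(6\varepsilon^2)$. For large $C$, the Chernoff
bound shows that under either law all counts are within a factor $1\pm\varepsilon/8$ of their null
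means, except with probability $1/n\le p$. On that event the likelihood ratio lies in
$[e^{-\varepsilon},e^{\varepsilon}]$. Hence $\dcan_n(\varepsilon)\le4p\le\delta$.
\end{proof}

This construction spends its $\delta$ on symbols that identify their sender's input. When
$n\delta\ll1$, such symbols rarely occur among $n$ users, so canonical privacy cannot rely on them.
The next theorem shows that no other construction can succeed in that range.

\begin{theorem}[Alphabet-free polynomial transfer]\label{thm:poly}
There is an absolute constant $C$ with the following property. Let $\varepsilon\ge0$, $0<\zeta<1$, and
$\Gamma=2e^\varepsilon\binom{kn}{k}$. Every $k$-message channel satisfies
\[
\dfull_N(2\varepsilon)\le(1+e^{2\varepsilon})\bigl(n\,\dcan_n(\varepsilon)+\zeta\bigr)
\qquad\text{for all }N\ge C\,(n^2\Gamma/\zeta^2)^4 .
\]
\end{theorem}

We will find $n-1$ users who can be treated as holding the same input. Their rows need not be close to
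each other. It suffices that the rows become close after convolution with the messages of other users.
The following lemma shows that this holds for users who are plausible senders of the same output.

\begin{lemma}[Plausible senders are interchangeable]\label{lem:cluster}
Let $P_1,\dots,P_R$ be laws on multisets of size $k$, all bounded pointwise by one measure of mass at
most $\Gamma$. Let $J$ be uniform on $[R]$, let $Y\sim P_J$, and let $J'$ be a conditionally
independent copy of $J$ given $Y$. For an integer $M\ge2\Gamma$, let $B=P_{X_1}\cdots P_{X_{2M}}$,
where the $X_i$ are i.i.d.\ uniform on $[R]$ and independent of $(J,J',Y)$. Then
\[
\E\,\TV(P_JB,P_{J'}B)\le\sqrt{\frac{4\Gamma(1+\log(2M))}{M}} .
\]
\end{lemma}

\begin{proof}
Let $\bar P=R^{-1}\sum_iP_i$, and restrict sums over $y$ to its support. Domination gives
\begin{equation}\label{eq:capacity}
\frac1R\sum_{i,y}\frac{P_i(y)^2}{\bar P(y)}\le\Gamma .
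\end{equation}
For $m\ge1$ let $\mathbf X=(X_1,\dots,X_m)$. Draw one output from each $P_{X_i}$, and list the outputs
in uniformly random order as $U_1,\dots,U_m$. Let $I\in[m]$ be the index that produced $U_1$. Write
$\mathsf H$ for entropy and $\mathsf I$ for mutual information, and put
$F_m=\mathsf H(U_1,\dots,U_m\mid\mathbf X)$, $F_0=0$. Given $(\mathbf X,I)$, the list $U_2,\dots,U_m$
is independent of $U_1$ and is a shuffled list from the other $m-1$ indices. Therefore
\[
\gamma_m:=\mathsf I(I;U_2,\dots,U_m\mid U_1,\mathbf X)=F_m-F_{m-1}-\mathsf H(U_1\mid\mathbf X).
\]
With $\widehat P=m^{-1}\sum_{i\le m}P_{X_i}$, the inequality $\KL\le\chi^2$ and \eqref{eq:capacity}
give
\[
\mathsf H(U_1\mid\mathbf X)=\mathsf H(\bar P)-\E\,\KL(\widehat P\,\|\,\bar P)
\ge\mathsf H(\bar P)-\Gamma/m .
\]
Since $F_{2M}\le2M\,\mathsf H(\bar P)$, summation yields
$\sum_{m\le2M}\gamma_m\le\Gamma(1+\log(2M))$. The terms are nonnegative, so we can fix $m\in(M,2M]$
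with $\gamma_m\le\Gamma(1+\log(2M))/M$.

Let $\Pi_i=\prod_{j\le m,\,j\ne i}P_{X_j}$. Let $I'$ be a conditionally independent copy of $I$ given
$(U_1,\mathbf X)$, and let $\bar\Pi=\E[\Pi_I\mid U_1,\mathbf X]$. The triangle inequality, Pinsker's
inequality and data processing give
\begin{equation}\label{eq:pinsker}
\E\,\TV(\Pi_I,\Pi_{I'})^2\le4\,\E\,\TV(\Pi_I,\bar\Pi)^2
\le2\,\E\,\KL(\Pi_I\|\bar\Pi)\le2\gamma_m .
\end{equation}

Given $\mathbf X$, the triple $(I,I',U_1)$ has mass
$P_{X_i}(y)P_{X_j}(y)/(m\sum_{l\le m}P_{X_l}(y))$ at $(i,j,y)$. Let $\E^*$ denote expectation when
$(X_1,X_2,Y)$ has the law of $(J,J',Y)$ and $X_3,\dots,X_m$ remain independent and uniform. Put
\[
T=\TV(\Pi_1,\Pi_2),\qquad A=\frac{\sum_{l\le m}P_{X_l}(Y)}{(m-1)\bar P(Y)} .
\]
By symmetry over the $m(m-1)$ pairs $i\ne j$, the left side of \eqref{eq:pinsker} equals
$\E^*[T^2/A]$. By \eqref{eq:capacity}, $\E^*A\le(2\Gamma+m-2)/(m-1)\le2$. Cauchy--Schwarz now gives
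$(\E^*T)^2\le4\gamma_m$. This is the required bound with $m-2$ factors in $B$. Further factors only
reduce total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $\delta=\dcan_n(\varepsilon)$. We may assume $\delta\le1/2$. By Lemma~\ref{lem:dom}, the measure
$\min\{W_x,e^\varepsilon\mu_1\}$ has mass at least $1-\delta$. Its normalization $\widetilde W_x$
satisfies
\[
\widetilde W_x\le2e^\varepsilon\mu_1,\qquad W_x=(1-\delta)\widetilde W_x+\delta W_x'
\]
for some law $W_x'$. Fix a background, and condition on which of its users draw from the first
component. Their number $R$ is at least $(N-1)/4$, except with probability $e^{-(N-1)/8}\le\zeta$.
Assume this holds, and call their conditional rows $P_1,\dots,P_R$. Lemma~\ref{lem:cluster} applies to
these rows.

Let $\kappa=n^2\Gamma/\zeta^2$ and $M=\lceil C_1\kappa\log\kappa\rceil$. For a large absolute
constant $C_1$, the bound in the lemma is at most $\zeta/(4n)$. Draw $Y$ and $B$ as in the lemma, and
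let $J_1,\dots,J_{n-1}$ be conditionally independent copies of $J$ given $Y$. Replacing one factor at
a time gives
\[
\E\,\TV\bigl(P_{J_1}\cdots P_{J_{n-1}}B,\;P_{J_1}^{\,n-1}B\bigr)\le\zeta/4 .
\]
By \eqref{eq:capacity}, $\PP(J_i=J_j)\le\Gamma/R$ for $i\ne j$. Any other two of the sampled indices
agree with probability $1/R$. A repeated index thus has probability at most $(n+2M)^2\Gamma/R$, which
is less than $1/2$ when $N\ge C\kappa^4$. By Markov's inequality, some realization has distinct
indices and total variation at most $\zeta/2$.

Let $z$ be the input of user $J_1$ in this realization. Since $\TV(P_{J_1},W_z)\le\delta$, the selected
users produce a histogram whose law is within $\zeta/2+(n-1)\delta$ of $W_z^{n-1}B$. Discard the other
background users. By Proposition~\ref{prop:pigeon} and (P3), the conditional curve at $2\varepsilon$
is at most
\[
(1+e^\varepsilon)\delta+(1+e^{2\varepsilon})\bigl(\zeta/2+(n-1)\delta\bigr).
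\]
Average over the conditioning by (P1), and add the exceptional probability, which is at most
$\zeta\le(1+e^{2\varepsilon})\zeta/2$.
\end{proof}

\section{One message: transfer at the same population}

Throughout this section $k=1$.

\begin{theorem}[Canonical pairs control the full profile]\label{thm:one}
For every one-message channel, every $n$ and every $\varepsilon\ge0$,
\[
\dfull_n(3\varepsilon+5)\le900e^{2\varepsilon}\dcan_n(\varepsilon).
\]
If $\varepsilon\le1/12$, then also $\dfull_n(15\varepsilon)\le216\,\dcan_n(\varepsilon)$. In
particular, $\dfull_n(63\varepsilon)\le900e^{2\varepsilon}\dcan_n(\varepsilon)$ for all
$\varepsilon\ge0$.
\end{theorem}

The first lemma reduces an arbitrary background to two averages of independent likelihood ratios. The
other two compare such averages with i.i.d.\ averages.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Assume the rows have a common support. Let $P$ be the histogram law of $(x_1,\dots,x_n)$ with $x_1=a$,
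and let $Q$ be the law after $x_1$ is changed to $b$. For independent $Y_i\sim W_{x_i}$ put
\[
\bar A=\frac1n\sum_i\frac{W_a(Y_i)}{W_{x_i}(Y_i)},\qquad
\bar B=\frac1n\sum_i\frac{W_b(Y_i)}{W_{x_i}(Y_i)} .
\]
Then, for $0<\theta\le1\le\kappa$,
\[
\delta_{Q\|P}\bigl(\log(\kappa/\theta)\bigr)\le
\E(1-\bar A/\theta)_++\theta^{-1}\E(\bar B-\kappa)_+ .
\]
\end{lemma}

\begin{proof}
Let $p,q$ be the two product laws of the ordered messages, and let $F$ be a permutation-invariant
event. Exchanging $y_1$ and $y_i$ turns $q(y)W_a(y_i)/W_{x_i}(y_i)$ into
$p(y)W_b(y_i)/W_{x_i}(y_i)$. Summing over $y\in F$ and averaging over $i$ gives
$\E_q[\bar A\one_F]=\E_p[\bar B\one_F]$. Hence
\[
q(F)\le\E_q(1-\bar A/\theta)_++\theta^{-1}\E_p[\bar B\one_F].
\]
The last expectation is at most $\kappa\,p(F)+\E_p(\bar B-\kappa)_+$. Finally, $\bar A$ does not
depend on $y_1$, so it has the same law under $p$ and $q$.
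\end{proof}

\begin{lemma}[Upper tails]\label{lem:upper}
Let $X_1,\dots,X_n$ be independent, bounded and centered, and let $t\ge0$. Suppose that for each $i$
the sum $S^{(i)}$ of $n$ independent copies of $X_i$ satisfies $\E(S^{(i)}-t)_+\le\delta$. Then
$\E(\sum_iX_i-6t)_+\le54\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. It suffices to prove the bound $6\delta$ when $t\ge8\delta$, since replacing
$t$ by $\max\{t,8\delta\}$ costs at most $48\delta$. Rescale so that $t=1$ and $\delta\le1/8$. Fix
$X=X_i$, and let $S_j$ be the partial sums of its copies. The process $(S_j-1)_+$, $j\le n$, is a
submartingale with expectation at most $\delta$.

Suppose $q=\PP(X>2)>0$, and put $v=\E[X\mid X>2]$. Let $F_j$ be the event that one of the first $j$
steps exceeds $2$. Centering gives $\E[S_j;F_j]=-\E[S_j;F_j^c]=jq(1-q)^{j-1}v$, so
\[
\delta\ge\E[S_j-1;F_j]\ge jq\bigl((1-q)^{j-1}v-1\bigr).
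\]
If $nq>1/4$, the least $j$ with $jq>1/4$ has $(1-q)^{j-1}\ge3/4$, and the right side exceeds $1/8$.
Thus $nq\le1/4$. Taking $j=n$ gives $\delta\ge\frac34nq(v-2)$, that is,
\begin{equation}\label{eq:jumps}
\E(X-2)_+\le4\delta/(3n).
\end{equation}
This also holds if $q=0$.

Now truncate each step to $X'=\min\{X,2\}$. By Doob's inequality, the truncated walk exceeds $2$ by
time $n$ with probability at most $\delta$. At the first such time it is at most $4$. Define $r$ by
$e^{4r}=1/(2\delta)$, and put $\phi=\E e^{rX'}$. If $\phi\ge1$, stopping at that time gives
$\phi^n\le e^{2r}+\delta e^{4r}\phi^n$. So $\phi^n\le2e^{2r}$, which is also true if $\phi<1$.

This holds for every $i$, and hence $\E\exp(r\sum_iX_i')\le2e^{2r}$. Using $y_+\le e^{ry}/(er)$ and
$r\ge\frac14\log4$, we get
\[
\E\Bigl(\sum_iX_i'-6\Bigr)_+\le\frac{4\delta}{er}\le4.3\,\delta .
\]
Adding \eqref{eq:jumps} over $i$ gives a total below $6\delta$.
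\end{proof}

\begin{lemma}[Small values]\label{lem:lower}
Let $R_1,\dots,R_n\ge0$ be independent with mean $1$, and let $2/n\le\alpha\le1$. Suppose that for
each $i$ the average $L^{(i)}$ of $n$ independent copies of $R_i$ satisfies
$\E(1-L^{(i)}/\alpha)_+\le\delta$. Then $\PP(n^{-1}\sum_iR_i\le\alpha^2/16)\le10\delta$.
\end{lemma}

\begin{proof}
We may assume $0<\delta<1/8$. Let $j=\lfloor n\alpha/2\rfloor\ge n\alpha/4$, and let $S$ be $1/n$
times a sum of $n-j$ copies of $R_i$. By Jensen's inequality we may replace the other $j$ copies by
their mean, which gives $\E(1/2-S/\alpha)_+\le\delta$. Hence $\PP(S\le\alpha/4)\le4\delta$. Define $r$
by $e^{-r\alpha/4}=4\delta$. Then $\E e^{-rS}\le8\delta$, so
\[
\E e^{-rL^{(i)}}\le(8\delta)^{n/(n-j)}\le(8\delta)^{1+\alpha/4}.
\]
The Laplace transform of $n^{-1}\sum_iR_i$ at $r$ is the geometric mean of the left sides. By Markov's
inequality, the probability in question is at most
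$(4\delta)^{-\alpha/4}(8\delta)^{1+\alpha/4}\le10\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Replacing each message by a uniform symbol with small probability does not increase $\dcan_n$, and
$\dfull_n$ is continuous in the channel. So we may assume full support. Put
$\delta=\dcan_n(\varepsilon)$. By \eqref{eq:LR}, the average $L$ of $n$ independent copies of any one
ratio in $\bar A$ or $\bar B$ is a canonical likelihood ratio under its null. Therefore
\[
\E(L-e^\varepsilon)_+\le\delta,\qquad\E(1-e^\varepsilon L)_+\le\delta .
\]
Lemma~\ref{lem:upper} with $t=e^\varepsilon-1$ gives $\E(\bar B-\kappa)_+\le54\delta$ for
$\kappa=6e^\varepsilon-5\le e^{6\varepsilon}$.

Suppose $\varepsilon\le1/12$. Since $\E(1-L-\varepsilon)_+\le\E(e^{-\varepsilon}-L)_+\le\delta$, the
same lemma with signs reversed gives $\E(\theta-\bar A)_+\le54\delta$ for $\theta=1-6\varepsilon$.
Here $\theta\ge\max\{1/2,e^{-9\varepsilon}\}$, so Lemma~\ref{lem:exchange} yields
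$\dfull_n(15\varepsilon)\le216\delta$.

Now let $\varepsilon$ be arbitrary. If $n\ge2e^\varepsilon$, apply Lemma~\ref{lem:lower} with
$\alpha=e^{-\varepsilon}$ and take $\theta=e^{-2\varepsilon}/16$. Then
$\kappa/\theta\le96e^{3\varepsilon}\le e^{3\varepsilon+5}$, and the bound in Lemma~\ref{lem:exchange}
is at most $10\delta+864e^{2\varepsilon}\delta$. If $n<2e^\varepsilon$, then Lemma~\ref{lem:dom} and
$\mu_a\le nW_a$ give $W_b(A)\le2e^{2\varepsilon}W_a(A)+\delta$ for all $A$, and (P1) applies.

The last assertion follows because $3\varepsilon+5\le63\varepsilon$ for $\varepsilon\ge1/12$.
\end{proof}

\begin{corollary}[The pairwise budget covers all backgrounds]\label{cor:chi}
Let $\chi_\ast=\max_{a,b}\chi^2(W_b\|W_a)<\infty$. Then
\[
\dfull_n(0)\le\sqrt{\frac{\chi_\ast}{n}},\qquad
\dfull_n(\varepsilon)\le\frac{\chi_\ast}{n}\cdot\frac{e^{3\varepsilon/2}}{e^\varepsilon-1}
\quad(\varepsilon>0).
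\]
\end{corollary}

\begin{proof}
Both $\bar A$ and $\bar B$ have mean $1$ and variance at most $\chi_\ast/n$. For the first bound, take
$\theta=\kappa=1$ in Lemma~\ref{lem:exchange} and use $\E X_+=\frac12\E|X|$ for centered $X$. For the
second, take $\kappa=\theta^{-1}=e^{\varepsilon/2}$ and use $(y-t)_+\le y^2/(4t)$. This gives
\[
\dfull_n(\varepsilon)\le\frac{\chi_\ast}{4n}\cdot\frac{\kappa(\kappa+1)}{\kappa-1}
\le\frac{\chi_\ast}{n}\cdot\frac{\kappa^3}{\kappa^2-1}.\qedhere
\]
\end{proof}

\begin{remark}
The second bound shows that the canonical certificate of \cite[Corollary~6.6]{ShvetsGrowing} is valid
for arbitrary backgrounds. For finite alphabets, the first removes the exponential factor from the
total variation bound in \cite[Theorem~1.6]{HNW}. That theorem also bounds a stronger $L^2$ quantity,
which we do not address.
\end{remark}

\section{Discussion}

With one message, canonical privacy forces the row likelihood ratios to concentrate, and users with
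different inputs all contribute to the same average. With two messages, privacy can instead come from
regrouping messages into different pairs. The regroupings available to one input may be useless to
another, and Theorem~\ref{thm:quorum} shows that $d$ groups, each just short of a quorum, can fail to
help each other at all.

Three questions remain open. The first is the location of the transition between $\delta\asymp1/n$ and
$\delta\asymp(\log n)/n$. The second is the exponent of the alphabet-free population. For two
messages, negligible canonical error and a small constant full error, our results place this
population between $n^{1+c}$ and $n^{O(1)}$. The third is whether the factor $d$ is still necessary
when the canonical pairs satisfy pure differential privacy.

\end{document}
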